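# Tight Lower Complexity Bounds for Smooth Convex Finite-Sum Optimization, Pass by Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the dimension-free complexity of minimizing the average of $n$ convex $L$-smooth functions whose minimizer lies within distance $B$ of the starting point. The algorithm may be any randomized method that queries gradients and proximal points of individual components. We show that the known lower bound $\Omega(n+B\sqrt{nL/\varepsilon})$ is not tight. With $pn$ queries, for any fixed non-integer $p>0$, the minimax error has order $LB^2n^{-1+2^{-\lfloor p\rfloor}}$. Reaching error $LB^2/n$ takes $(1+o(1))\,n\log_2\log n$ queries. We also determine the complexity up to universal constants for all $n\ge2$, all strong convexity parameters $0\le\mu\le L/2$ and all $\varepsilon\le LB^2/32$. All these bounds are attained with gradients alone. The hard instances lift a tridiagonal matrix to a tree of words over the $n$ component indices, and they require high dimension.

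## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^d} f(x)\triangleq\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where each $f_i$ is $L$-smooth and $\mu$-strongly convex. We allow $\mu=0$ and write $\kappa=L/\mu\in[2,\infty]$. The algorithm starts at the origin, and some minimizer satisfies $\|x^*\|\le B$. The components are accessed through the Proximal Incremental First-order Oracle (PIFO)

$$h_f(x,i,\gamma)\triangleq\big[f_i(x),\ \nabla f_i(x),\ \mathrm{prox}^\gamma_{f_i}(x)\big],\qquad \mathrm{prox}^\gamma_{f_i}(x)=\arg\min_u\Big\{f_i(u)+\frac{\|u-x\|^2}{2\gamma}\Big\}.$$

The Incremental First-order Oracle (IFO) omits the proximal point. We call $n$ queries a *pass*.

For strongly convex components, Katyusha (Allen-Zhu, 2017) and Point-SAGA (Defazio, 2016) need $O((n+\sqrt{\kappa n})\log(1/\varepsilon))$ queries. Hannah et al. (2018) showed that for $\kappa\ll n$ a version of SVRG (Johnson and Zhang, 2013) saves a factor $\log(n/\kappa)$.

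For convex components, a line of work has reduced the cost of the initial passes. Katyusha needs $O(n\log(1/\varepsilon)+B\sqrt{nL/\varepsilon})$ queries. Lan et al. (2019) and Li (2021) lowered the first term to at most $O(n\log n)$. Song et al. (2020) lowered it to $O(n\log\log n)$, a bound also obtained by Carmon et al. (2022).

On the lower side, Woodworth and Srebro (2016) proved $\Omega(n+B\sqrt{nL/\varepsilon})$ for randomized PIFO algorithms. Xie, Luo and Zhang (2019) obtained the same bound in low dimension for linear-span algorithms with a fixed sampling distribution. Their method distributes the links of Nesterov's tridiagonal matrix among the components and measures how long an algorithm waits for each link. Further bounds for restricted algorithms appear in Arjevani and Shamir (2016), Lan and Zhou (2018), Hannah et al. (2018) and Han et al. (2024). Peng et al. (2026) recently closed gaps for nonconvex and Polyak–Łojasiewicz sums.

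These results leave open whether a constant number of passes can reach error $LB^2/n$ on convex sums. The gap is only $\log\log n$ when measured in queries. Measured in error, it is polynomial in $n$ for every fixed number of passes.

We prove that the lower bound was the loose side. For convex components, the best possible error is of order $LB^2n^{-1/2}$ after one complete pass, $LB^2n^{-3/4}$ after two, $LB^2n^{-7/8}$ after three, and so on. The exponent changes only at whole numbers of passes, so $1.99$ passes give the same exponent as $1.01$. Table 1 summarizes the consequences.

The construction starts from that of Xie, Luo and Zhang. In their chain each link belongs to one component, so the links give the average only curvature $O(L/n)$. We replace the chain by a tree whose vertices are words over $\{1,\dots,n\}$. A coordinate becomes available only when its word has occurred as a subsequence of the queried indices. The tree can carry curvature of order $L$, and yet each of its levels costs a whole pass.

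| Setting | Upper bounds | Previous lower bounds | Our lower bounds |
|---|---|---|---|
| Convex; error after $pn$ queries, $p>1$ fixed and non-integer | $O(LB^2n^{-1+2^{-\lfloor p\rfloor}})$, following Song et al. (2020) | $\Omega(LB^2/n)$ | $\Omega(LB^2n^{-1+2^{-\lfloor p\rfloor}})$ [Corollary 3.2] |
| Convex; queries for $\varepsilon\le LB^2/n$ | $O(n\log\log n+B\sqrt{nL/\varepsilon})$ (Song et al., 2020) | $\Omega(n+B\sqrt{nL/\varepsilon})$ | $\Omega(n\log\log n+B\sqrt{nL/\varepsilon})$ [Theorem 3.3] |
| Strongly convex, $\kappa=o(n)$; queries as $\varepsilon\to0$ | $O\big(\frac{n\log(1/\varepsilon)}{\log(n/\kappa)}\big)$ (Hannah et al., 2018) | Same order, for restricted algorithms | $(1-o(1))\frac{n\log(1/\varepsilon)}{\log(n/\kappa)}$, with sharp constant [Corollary 3.2] |

*Table 1. The upper bounds use IFO. Our lower bounds hold for all randomized PIFO algorithms in sufficiently high dimension.*

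## 2 An Analysis Framework Based on Words

Throughout, $n\ge2$, $0\le\mu\le L/2$, and $\log$ is the natural logarithm. Proofs omitted from this section are in Appendix A.

**Definition 2.1.** An *instance* consists of $n$ functions on $\mathbb R^d$, each $L$-smooth and $\mu$-strongly convex, whose average $f$ has a minimizer $x^*$ with $\|x^*\|\le B$.

**Definition 2.2.** A *PIFO algorithm* chooses each query $(x_t,i_t,\gamma_t)$, and finally an output $\hat x$, as a measurable function of a random seed and the previous answers. Define

$$\mathcal E(T)=\sup_d\ \inf_{\mathcal A}\ \sup_f\ \mathbb E\,[f(\hat x)-f(x^*)],\qquad Q(\varepsilon)=\min\{T:\mathcal E(T)\le\varepsilon\},$$

where $\mathcal A$ ranges over algorithms with at most $T$ queries and $f$ over instances in dimension $d$.

There is no span assumption. Query points may be unbounded, and indices may be chosen adaptively.

The construction has a depth $K\ge1$ and real parameters

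$$m_1,\dots,m_K\in(0,n],\qquad 8n/\kappa<s<5n,\qquad\beta>0.\tag{2}$$

Let $W_j$ be the set of words of length $j$ over $\{1,\dots,n\}$ in which adjacent letters differ. Its size is $N_j=n(n-1)^{j-1}$. Put $W=W_1\cup\dots\cup W_K$, and let $(e_w)_{w\in W}$ be the standard basis of $\mathbb R^W$.

Let $\mathcal L_i$ be the set of words in $W$ whose last letter is not $i$. For $u\in\mathcal L_i$, define the *link*

$$b_{u,i}=e_{ui}-\omega_{|u|}\,e_u,\qquad \omega_j=\sqrt{\frac{m_j}{n-1}}\le\sqrt2,$$

with the convention $e_{ui}=0$ when $|u|=K$. With $\mu'=sL/(8n)$, the components are

$$r_i(y)=\frac L{16}\sum_{u\in\mathcal L_i}\langle b_{u,i},y\rangle^2+\frac{\mu'}2\|y\|^2-\beta y_i,\qquad r=\frac1n\sum_{i=1}^n r_i .$$

Here $y_i$ is the coordinate of the one-letter word $i$.

On vectors that are constant on each level $W_j$, the function $r$ is a tridiagonal quadratic. Its minimizer is described by two recursions:

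$$C_K=s+m_K,\quad C_j=s+m_j\frac{C_{j+1}}{1+C_{j+1}};\qquad X_1=1,\quad X_{j+1}=\frac{\sqrt{m_j}}{1+C_{j+1}}X_j.\tag{3}$$

**Proposition 2.3.** The following hold.

1. $\mu' I\preceq\nabla^2r_i\preceq(3L/8+\mu')I$, where $\mu<\mu'$ and $3L/8+\mu'<L$.
2. The minimizer of $r$ is $y^*_w=\xi X_{|w|}/\sqrt{N_{|w|}}$, where $\xi=8\sqrt n\,\beta/(LC_1)$. In particular, $\|y^*\|^2=\xi^2\sum_jX_j^2$.
3. For every $y$, we have $r(y)-r(y^*)\ge\frac{LC_K}{16n}\sum_{w\in W_K}(y_w-y^*_w)^2$.

Given indices $i_1,i_2,\dots$, let $U_t$ be the set of words in $W$ that occur as subsequences, not necessarily contiguous, of $i_1\cdots i_t$.

**Lemma 2.4.** Let $i=i_t$. Then $i\in U_t$. For $u\in\mathcal L_i$, the support of $b_{u,i}$ is contained in $U_t$ if $u\in U_t$, and is disjoint from $U_t$ otherwise.

*Proof.* If $u\in U_t$, then $u\in U_{t-1}$ because $u$ does not end in $i_t$. Hence $ui$ is a subsequence of $i_1\cdots i_t$. If $u\notin U_t$, no extension of $u$ is such a subsequence. ∎

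Thus the gradient and proximal maps of $r_{i_t}$ preserve vectors supported on $U_t$. A linear-span algorithm therefore stays supported on $U_t$, however it chooses indices. To measure what it misses, let $\theta(K,T)$ be the minimum of $|W_K\setminus U_T|/N_K$ over all index sequences of length $T$.

**Lemma 2.5.** The following hold.

1. If $4/n\le\delta\le1$ and $T\le K(1-\delta)n$, then $\theta(K,T)\ge(\delta/2)^K$.
2. If $T\le Kn/12$, then $\theta(K,T)\ge1/2$.

*Proof.* For the first claim, cut the sequence into $K$ consecutive blocks of length at most $q=\lceil(1-\delta)n\rceil$. Consider words $c_1\cdots c_K\in W_K$ in which $c_j$ is absent from block $j$ for every $j$. There are at least $n-1-q\ge\delta n/2$ choices for each successive letter. By induction, any occurrence of such a word places $c_j$ after block $j$, which is impossible for $j=K$. The claim follows from $N_K\le n^K$.

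For the second claim, the sequence has at most $\binom TK\le(eT/K)^K$ subsequences of length $K$. Since $N_K\ge(n/2)^K$, they cover a fraction at most $(e/6)^K\le1/2$ of $W_K$. ∎

The next lemma turns these counts into a lower bound for every algorithm.

**Lemma 2.6.** For all parameters satisfying (2),

$$\mathcal E(T)\ \ge\ \frac{LB^2}{32n}\cdot\theta(K,T)\cdot\frac{C_KX_K^2}{\sum_{j=1}^KX_j^2}.$$

Its proof uses a random rotation and gives each link a dead zone, as in Woodworth and Srebro (2016). We make the width of the dead zone proportional to $\|x\|$, which handles unbounded queries.

## 3 Main Results

For $k\ge0$, define

$$\rho_k=\prod_{l=1}^k\min\big\{n^{-2^{-l}},\ \kappa/n\big\}.$$

When $\kappa\ge n$, and in particular when $\mu=0$, this equals $n^{-1+2^{-k}}$. Our first theorem identifies the $l$-th factor as the value of the $l$-th pass.

**Theorem 3.1.** Let $\kappa\in[2,\infty]$, let $k\ge0$ be an integer, and let $4/n\le\delta\le1$. Then

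$$\mathcal E(T)\ge(\delta/1000)^{k+1}LB^2\rho_k\qquad\text{if }T\le(k+1)(1-\delta)n,$$

$$\mathcal E(T)\le(32/\delta)^{k}LB^2\rho_k\qquad\text{if }T\ge k(1+\delta)n.$$

The upper bound is attained by an IFO algorithm.

**Corollary 3.2.** The following hold.

1. For fixed non-integer $p>0$ and all sufficiently large $n$, we have $\mathcal E(pn)=\Theta(LB^2\rho_{\lfloor p\rfloor})$, with constants depending only on $p$.
2. Let $\mu=0$. Fix $\alpha\in(0,1)$ such that $\log_2\frac1{1-\alpha}$ is not an integer. As $n\to\infty$,
$$Q(LB^2n^{-\alpha})=(1+o(1))\,n\Big\lceil\log_2\frac1{1-\alpha}\Big\rceil.$$
3. Let $\mu=0$. As $n\to\infty$,
$$Q(LB^2/n)=n\log_2\log n+O(n\log\log\log n).$$
4. As $n/\kappa\to\infty$, the lower and upper limits of $Q(\varepsilon)/\log(1/\varepsilon)$ for $\varepsilon\to0$ both equal $(1+o(1))\,n/\log(n/\kappa)$.

The second theorem covers all numbers of passes.

**Theorem 3.3.** Let $n\ge2$, $0\le\mu\le L/2$ and $0<\varepsilon\le LB^2/32$. Put $\lambda=\max\{\mu,\varepsilon/B^2\}$ and $S=2+n\lambda/L$. Then, with universal constants,

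$$Q(\varepsilon)=\Theta\left(n\log\Big(2+\frac{\log n}{\log S}\Big)+\Big(\frac n{\log S}+\sqrt{\frac{nL}\lambda}\Big)\log\Big(2+\frac{\mu B^2}\varepsilon\Big)\right).$$

The upper bound is attained by an IFO algorithm. In particular, for $\mu=0$ and $\varepsilon\le LB^2/\max\{n,32\}$,

$$Q(\varepsilon)=\Theta\big(n\log\log(n+2)+B\sqrt{nL/\varepsilon}\big).$$

**Remark 3.4.** The last bound shows that the rate of Song et al. (2020) is optimal for $\varepsilon\le LB^2/n$. Theorem 3.3 also shows that proximal queries save at most a constant factor throughout its range. Xie, Luo and Zhang (2019) reached this conclusion for strongly convex sums with $\kappa\ge n/2+1$, within their class of algorithms.

**Remark 3.5.** The main new results are the lower bound in Theorem 3.1 and the first term in Theorem 3.3. The upper bounds combine known methods. We prove them because the sharp statements require an exact count of the queries in each epoch.

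## 4 Constructions in Proof of Main Theorems

### 4.1 The First Passes

When the weights are large, (3) gives $X_{j+1}/X_j\approx\sqrt{m_j}/m_{j+1}$. The minimizer keeps its size from one level to the next if $m_{j+1}=\sqrt{m_j}$. This suggests the following choice.

*Proof of the lower bound in Theorem 3.1.* Take

$$K=k+1,\qquad m_j=\max\{n^{2^{1-j}},\,n/\kappa\},\qquad s=9\max\{1,n/\kappa\}.$$

These satisfy (2), since $n\ge2$ and $\kappa\ge2$. We have $m_1=n$, $m_j\le m_{j+1}^2$ and $\prod_{j=2}^Km_j=1/\rho_k$.

Every $C_j$ is at least $s\ge1$. Hence (3) gives $m_j/2\le C_j\le s+m_j$, so $m_j/2\le1+C_j\le11m_j$. It follows that

$$\frac{m_j}{121\,m_{j+1}^2}\le\frac{X_{j+1}^2}{X_j^2}\le\frac{4m_j}{m_{j+1}^2}\le4.$$

Therefore $\sum_jX_j^2\le4^{k+1}$, and

$$C_KX_K^2\ge 121^{-k}\,m_K\prod_{j=1}^{K-1}\frac{m_j}{m_{j+1}^2}=121^{-k}\frac{m_1}{\prod_{j=2}^Km_j}=121^{-k}\,n\rho_k .$$

Lemma 2.6 and Lemma 2.5(1) now give

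$$\mathcal E(T)\ge\frac{LB^2\rho_k}{32\cdot121^k}\Big(\frac\delta8\Big)^{k+1}\ge\Big(\frac\delta{1000}\Big)^{k+1}LB^2\rho_k.\qquad∎$$

### 4.2 Many Passes

With equal weights, the restriction of $r$ to the levels is the classical chain.

*Proof of the lower bound in Theorem 3.3.* We begin with the second term. Put

$$\lambda'=\max\{\mu,16\varepsilon/B^2\}\le L/2,\qquad s=9n\lambda'/L,$$

and let $C>0$ solve $C^2/(1+C)=s$. Choose $m_j=1$ for $j<K$ and $m_K=C/(1+C)$.

Then (2) holds, and (3) gives $C_j=C$ and $X_j=(1+C)^{1-j}$. In particular, $\sum_jX_j^2\le(1+C)/C$. Write $\chi=\log(1+C)$. For $T\le Kn/12$, Lemma 2.6 and Lemma 2.5(2) yield

$$\mathcal E(T)\ge\frac{LB^2s}{64n}e^{-2(K-1)\chi}\ge\frac{\lambda'B^2}8e^{-2(K-1)\chi}.$$

The right side exceeds $\varepsilon$ for $K=\big\lceil\frac1{2\chi}\log\frac{\lambda'B^2}{8\varepsilon}\big\rceil\ge1$. Hence

$$Q(\varepsilon)\ge\max\Big\{\frac n{12},\ \frac n{24\chi}\log\max\Big\{2,\frac{\mu B^2}{8\varepsilon}\Big\}\Big\}.\tag{4}$$

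Since $s=2\cosh\chi-2$, we have $\chi\le\min\{\sqrt s,\log(2+s)\}$. Also $s\le144\,n\lambda/L$. Thus (4) gives the second term of the theorem.

For the first term, let $k=\lfloor\frac12\log_2(\log n/\log S)\rfloor$. If $k<7$, this term is $O(n)$ and (4) suffices. Otherwise

$$n^{2^{-k}}\ge S^{2^k}\ge n/\kappa,$$

so $\rho_k=n^{-1+2^{-k}}$. Apply Theorem 3.1 with $\delta=1/2$. Since $S\ge2$ and $SLB^2/n\ge\varepsilon$,

$$\mathcal E\big((k+1)n/2\big)\ge2000^{-(k+1)}S^{2^k}\frac{LB^2}n\ge2000^{-(k+1)}\,2^{2^k-1}\,\varepsilon>\varepsilon .$$

Therefore $Q(\varepsilon)>(k+1)n/2$, as required. ∎

### 4.3 Matching Algorithms

Write $\Delta(x)=f(x)-f(x^*)$. An *epoch* with snapshot $y$ first computes and stores every $\nabla f_i(y)$. It then takes $M$ steps, each using the SVRG estimate

$$\tilde\nabla(x)=\nabla f_i(x)-\nabla f_i(y)+\nabla f(y)$$

with a fresh uniform index $i$. The epoch costs at most $n+M$ IFO queries. We use two types.

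**Type I.** The input is $(y,z,a)$ with $a>0$. Set $a^+=a+\sqrt{Ma}$, $\tau=1-a/a^+$ and $z_0=z$. For $t=1,\dots,M$, let

$$z_t=z_{t-1}-\frac{\sqrt{a/M}}{2L}\,\tilde\nabla\big(\tau z_{t-1}+(1-\tau)y\big).$$

Return $(y^+,z^+,a^+)$, where $z^+=z_M$ and $y^+=(1-\tau)y+\frac\tau M\sum_{t=1}^Mz_t$.

**Type II** (for $\mu>0$). Set $x_0=y$ and $\nu_t=t+8\kappa$, and iterate $x_{t+1}=x_t-\frac2{\mu\nu_t}\tilde\nabla(x_t)$. Return the average $y^+$ of $x_0,\dots,x_{M-1}$ with weights proportional to $\nu_t-1$.

Type I couples the iterate to the snapshot as in Allen-Zhu (2017) and Zhou et al. (2018), with the weight recursion of Song et al. (2020). Type II is SVRG with the weighted averaging of Lacoste-Julien et al. (2012). The following lemma is proved in Appendix B.

**Lemma 4.1.** Conditionally on its input, an epoch of Type I satisfies

$$\mathbb E\big[a^+\Delta(y^+)+L\|z^+-x^*\|^2\big]\le a\Delta(y)+L\|z-x^*\|^2,$$

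and an epoch of Type II satisfies $\mathbb E\,\Delta(y^+)\le(16\kappa/M)\,\Delta(y)$.

Start from $(y,z,a)=(0,0,1)$. Since $\Delta(0)\le LB^2/2$, any sequence of Type I epochs maintains

$$\mathbb E\,\Delta(y)\le\frac{3LB^2}{2a}.\tag{5}$$

After $j$ epochs with the same $M$, the inequality $a^+\ge\sqrt{Ma}$ gives $a\ge M^{1-2^{-j}}$. For $M=n$ we also have

$$a\le n\ \Rightarrow\ a^+\ge2a,\qquad\qquad a\ge n\ \Rightarrow\ \sqrt{a^+}\ge\sqrt a+\sqrt n/3.\tag{6}$$

*Proof of the upper bound in Theorem 3.1.* Let $j$ be the number of indices $l\in\{1,\dots,k\}$ with $n^{-2^{-l}}\le\kappa/n$. These indices form an initial segment, so $\rho_k=n^{-1+2^{-j}}(\kappa/n)^{k-j}$.

Take $M=\lfloor\delta n\rfloor\ge\delta n/2$. Run $j$ epochs of Type I and then $k-j$ epochs of Type II. The first phase leaves error at most $(32/\delta)^jLB^2n^{-1+2^{-j}}$, by (5) if $j\ge1$ and by $\Delta(0)\le LB^2/2$ if $j=0$. Each later epoch multiplies the error by at most $32\kappa/(\delta n)$. ∎

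*Proof of the upper bound in Theorem 3.3.* Take $M=n$. After $O(\log(2+\log n/\log S))$ epochs of Type I,

$$a\ge n/S\ge\tfrac13\min\{n,L/\lambda\}.$$

By (6), another $O(1+\sqrt{L/(n\lambda)})$ epochs give $a\ge3L/(2\lambda)$. The error is then at most $\lambda B^2$ by (5). This finishes the proof unless $\lambda=\mu>\varepsilon/B^2$, in which case we must gain a further factor $\mu B^2/\varepsilon$.

If $n\ge32\kappa$, use Type II. Since $\log(n/(16\kappa))=\Omega(\log S)$, it suffices to run $O(1+\log(\mu B^2/\varepsilon)/\log S)$ epochs.

If $n<32\kappa$, restart Type I from $(y,y,2\kappa)$. Strong convexity bounds its initial potential by $4\kappa\Delta(y)$, and each epoch increases $a$ by at least $\sqrt{2\kappa n}$. After $O(\sqrt{\kappa/n})$ epochs we have $a\ge8\kappa$, so the expected error has halved. Repeat this $\lceil\log_2(\mu B^2/\varepsilon)\rceil$ times. ∎

### 4.4 Sharp Asymptotics

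*Proof of Corollary 3.2.* For part 1, take $k=\lfloor p\rfloor$ and fix $\delta>0$ with $k(1+\delta)\le p\le(k+1)(1-\delta)$. Then apply Theorem 3.1.

For part 2, let $k=\lceil\log_2\frac1{1-\alpha}\rceil$, so that $1-2^{-(k-1)}<\alpha<1-2^{-k}$. By part 1, for every fixed $\delta\in(0,1)$ and large $n$, the budget $(k+\delta)n$ suffices and the budget $(k-\delta)n$ does not.

For part 3, write $\ell=\log_2\log n$. Apply Theorem 3.1 with $\delta=1/\ell$ and $k=\lfloor\ell-2\log_2\ell\rfloor$. We have

$$n\rho_k\ge e^{\ell^2},\qquad(\delta/1000)^{k+1}=e^{-O(\ell\log\ell)}.$$

For large $n$, the error after $(k+1)(1-\delta)n=n(\ell-O(\log\ell))$ queries therefore exceeds $LB^2/n$.

Conversely, $\lceil\ell\rceil$ epochs of Type I with $M=\lceil n/\ell\rceil$ give $a\ge M/e\ge n/(e\ell)$. Another $O(\log\ell)$ epochs with $M=n$ give $a\ge2n$. By (5), the error is then at most $LB^2/n$. The total cost is $n(\ell+O(\log\ell))$.

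For part 4, put $\sigma=n/\kappa$ and $\delta=1/\log\sigma$. The definition of $\rho_k$ gives $\sigma^{-k}/n\le\rho_k\le\sigma^{-k}$. For large $\sigma$, Theorem 3.1 places both limits between

$$\frac{(1-\delta)n}{\log(1000\,\sigma/\delta)}\qquad\text{and}\qquad\frac{(1+\delta)n}{\log(\delta\sigma/32)}.$$

Both expressions equal $(1+o(1))\,n/\log\sigma$. ∎

## 5 Conclusion and Future Work

We have determined the dimension-free PIFO complexity of smooth convex and strongly convex finite sums up to universal constants, for $\kappa\ge2$ and $\varepsilon\le LB^2/32$. The $\log\log n$ initial passes of the best known convex methods are necessary, and we have identified the error exponent between any two consecutive whole numbers of passes.

Three questions remain. We have not determined the error when the budget is within $o(n)$ of a positive multiple of $n$. Our tree has $N_K$ leaves and is embedded in a still larger space, so the smallest sufficient dimension is open. Finally, our instances are quadratic for linear-span algorithms but are perturbed quadratics for general algorithms, and it would be interesting to remove the perturbation.

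## A Detailed Proof for Section 2

### A.1 Proof of Proposition 2.3

Fix $i$. A word $u\in\mathcal L_i$ does not end in $i$, whereas $ui$ does. The links $b_{u,i}$ therefore have disjoint supports as $u$ varies, and each has squared norm at most $3$. Thus $\sum_ub_{u,i}b_{u,i}^\top\preceq3I$. Together with (2), this proves part 1.

For part 2, take $w\in W_j$ and let $u$ be $w$ with its last letter removed. The word $w$ belongs to $n-1$ of the sets $\mathcal L_i$, so

$$\frac{8n}L\,\partial_wr(y)=\mathbf 1_{j\ge2}\,(y_w-\omega_{j-1}y_u)+(m_j+s)y_w-\omega_j\sum_{i:\,wi\in W}y_{wi}-\mathbf 1_{j=1}\frac{8\beta}L .$$

Substitute the proposed $y^*$ and set $X_{K+1}=0$. The right side becomes

$$\frac\xi{\sqrt{N_j}}\Big[\mathbf 1_{j\ge2}\big(X_j-\sqrt{m_{j-1}}X_{j-1}\big)+(m_j+s)X_j-\sqrt{m_j}X_{j+1}\Big]-\mathbf 1_{j=1}\frac{8\beta}L .$$

By (3), $(m_j+s)X_j-\sqrt{m_j}X_{j+1}=C_jX_j$. For $j\ge2$, the bracket vanishes because $(1+C_j)X_j=\sqrt{m_{j-1}}X_{j-1}$. For $j=1$, the whole expression vanishes by the choice of $\xi$.

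For part 3, the difference $r(y)-r(y^*)$ equals the homogeneous quadratic part of $r$ evaluated at $y-y^*$. Keep only the links with $|u|=K$ and the regularization terms indexed by $W_K$. They give each $(y_w-y_w^*)^2$ the coefficient $L(m_K+s)/(16n)$. ∎

### A.2 Proof of Lemma 2.6

Let $G$ denote the claimed lower bound. We may assume that $G>0$ and that the algorithm makes exactly $T$ queries. Choose $\beta$ so that $\|y^*\|^2=\frac34B^2$. By Proposition 2.3(2), every index sequence satisfies

$$\frac{LC_K}{16n}\sum_{w\in W_K\setminus U_T}(y_w^*)^2\ \ge\ \frac32\,G.\tag{7}$$

Put $D=|W|$. We will choose a small $\eta\in(0,1]$ and then a large dimension $d$. None of the conditions on $\eta$ depends on $d$.

**Step 1: the instances.** For $b\in\mathbb R^d$ with $\|b\|^2\le3$, define

$$\psi(x;b)=\tfrac12H(x)^2,\qquad H(x)=\max\{0,\ |\langle b,x\rangle|-\eta\|x\|\}.$$

This function is continuously differentiable. Its value and gradient vanish wherever $|\langle b,x\rangle|\le\eta\|x\|$, and

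$$0\le\tfrac12\langle b,x\rangle^2-\psi(x;b)\le\sqrt3\,\eta\|x\|^2.\tag{8}$$

Where $H(x)>0$, its second derivative in a unit direction $p$ equals

$$\Big(\mathrm{sgn}\langle b,x\rangle\,\langle b,p\rangle-\eta\frac{\langle x,p\rangle}{\|x\|}\Big)^2-\frac{\eta H(x)}{\|x\|}\Big(1-\frac{\langle x,p\rangle^2}{\|x\|^2}\Big).$$

This lies in $[-7\eta,\ \langle b,p\rangle^2+7\eta]$. A line either lies in the quadric $\langle b,x\rangle^2=\eta^2\|x\|^2$ or meets it in at most two points. So the same bounds hold along every line, outside finitely many points.

Let $V$ be a $d\times D$ matrix with orthonormal columns $(v_w)_{w\in W}$, and define

$$f_i(x)=\frac L8\sum_{u\in\mathcal L_i}\psi(x;Vb_{u,i})+\frac{\mu'}2\|x\|^2-\beta\langle v_i,x\rangle.\tag{9}$$

Put $\zeta=LD\eta$. Along every line, the second derivative of $f_i$ lies in $[\mu'-\zeta,\ 3L/8+\mu'+\zeta]$ outside finitely many points. For small $\eta$, this interval is contained in $(\mu,L)$, so $f_i$ is $L$-smooth and strongly convex with modulus greater than $\mu$. The same is true if any terms of the sum in (9) are deleted.

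Define the quadratic

$$g(x)=r(V^\top x)+\frac{\mu'}2\|x-VV^\top x\|^2.$$

It is $\mu'$-strongly convex, with minimizer $x^\circ=Vy^*$. By (8),

$$g(x)-\zeta\|x\|^2\le f(x)\le g(x).\tag{10}$$

The minimizer $x^*$ of $f$ therefore satisfies

$$\frac{\mu'}2\|x^*-x^\circ\|^2\le g(x^*)-g(x^\circ)\le\zeta\|x^*\|^2.$$

Since $\|x^\circ\|=\frac{\sqrt3}2B$, we have $\|x^*\|\le B$ for small $\eta$. Thus (9) is an instance for every $V$.

**Step 2: the information available to the algorithm.** Draw $V$ uniformly, independently of the algorithm's seed. Consider an auxiliary run in which query $t$ is answered using the function obtained from $f_{i_t}$ by deleting all terms with $u\notin U_t$. Let $p_t$ be the proximal point returned in this run. By Lemma 2.4, this answer uses only the columns $v_w$ with $w\in U_t$.

The columns to be exposed at step $t$ are determined by the seed and the columns already exposed. By induction, conditionally on the seed and the columns exposed through step $t$, the remaining columns form a uniform orthonormal frame in the orthogonal complement of the exposed ones. Both $x_t$ and $p_t$ are determined under this conditioning. When $t=T$, so is the output $\hat x$.

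For any such point $x$ and any $w\notin U_t$, the conditional expectation of $\langle v_w,x\rangle^2$ is at most $\|x\|^2/(d-D)$. Apply Markov's inequality and a union bound. With probability at least

$$1-\frac{9(2T+1)D}{\eta^2(d-D)},$$

we have

$$|\langle v_w,x\rangle|\le\frac\eta3\|x\|\tag{11}$$

for all $t$, all $x\in\{x_t,p_t\}$ and all $w\notin U_t$, and also for $x=\hat x$ and all $w\notin U_T$.

On this event, Lemma 2.4 shows that every deleted link satisfies

$$|\langle Vb_{u,i_t},x\rangle|\le(1+\sqrt2)\frac\eta3\|x\|\le\eta\|x\|\qquad\text{for }x\in\{x_t,p_t\}.$$

The deleted terms have zero value and zero gradient at both points. The auxiliary answer therefore contains the true value and gradient at $x_t$. It also satisfies

$$\nabla f_{i_t}(p_t)+(p_t-x_t)/\gamma_t=0,$$

so $p_t$ is the true proximal point by convexity. By induction, the auxiliary and true runs coincide on this event.

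**Step 3: the error.** Assume (11), and put $\Gamma=g(\hat x)-g(x^\circ)$ and $\zeta'=LC_KD\eta^2$. Use Proposition 2.3(3), the inequality $(a-b)^2\ge\frac34a^2-3b^2$, and (7). They give

$$\Gamma\ge\frac98G-\zeta'\|\hat x\|^2.$$

Strong convexity of $g$ gives $\|\hat x\|^2\le2B^2+4\Gamma/\mu'$. Combining these inequalities with (10), we obtain

$$\Big(1+\frac{4\zeta'}{\mu'}\Big)\Gamma\ge\frac98G-2\zeta'B^2,\qquad f(\hat x)-f(x^*)\ge\Big(1-\frac{4\zeta}{\mu'}\Big)\Gamma-2\zeta B^2.$$

For small $\eta$, it follows that $f(\hat x)-f(x^*)\ge\frac{17}{16}G$.

Now choose $d$ so large that (11) holds with probability at least $16/17$. This choice does not depend on the algorithm. The error is always nonnegative, so its expectation over $V$ and the seed is at least $G$. Hence, for every algorithm, some fixed $V$ gives expected error at least $G$. ∎

## B Proof of Lemma 4.1

Let $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. Averaging the standard inequality for smooth convex functions (Nesterov, 2004, Theorem 2.1.5) over the components gives

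$$\frac1n\sum_{i=1}^n\|\nabla f_i(y)-\nabla f_i(x)\|^2\le2LD_f(y,x).\tag{12}$$

**Type I.** Put

$$x_t=\tau z_{t-1}+(1-\tau)y,\qquad\bar x_t=\tau z_t+(1-\tau)y,\qquad\Lambda=\frac{2L\tau^2}{1-\tau}=\frac{2LM}{a^+}.$$

The step size in the definition of $z_t$ equals $\tau/\Lambda$. Write $q_t=z_t-z_{t-1}$, and write the gradient estimate used at step $t$ as $\nabla f(x_t)+\phi_t$. Conditionally on the past, $\phi_t$ has mean zero, and its second moment is at most $2LD_f(y,x_t)$ by (12).

Since $\bar x_t-x_t=\tau q_t=\tau(z_t-x_t)+(1-\tau)(y-x_t)$, smoothness and convexity give

$$\Delta(\bar x_t)\le\tau\langle\nabla f(x_t),z_t-x^*\rangle+(1-\tau)\big[\Delta(y)-D_f(y,x_t)\big]+\frac{L\tau^2}2\|q_t\|^2.$$

The update rule gives

$$\tau\langle\nabla f(x_t)+\phi_t,\ z_t-x^*\rangle=\frac\Lambda2\big(\|z_{t-1}-x^*\|^2-\|z_t-x^*\|^2-\|q_t\|^2\big).$$

By Young's inequality,

$$-\tau\langle\phi_t,z_t-x^*\rangle\le-\tau\langle\phi_t,z_{t-1}-x^*\rangle+\frac{1-\tau}{2L}\|\phi_t\|^2+\frac{L\tau^2}{2(1-\tau)}\|q_t\|^2.$$

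Combine the three displays. The total coefficient of $\|q_t\|^2$ is nonpositive by the choice of $\Lambda$. In expectation, the term linear in $\phi_t$ vanishes, and the term in $\|\phi_t\|^2$ is absorbed by $-(1-\tau)D_f(y,x_t)$. Therefore

$$\mathbb E\,\Delta(\bar x_t)\le\frac a{a^+}\Delta(y)+\frac{LM}{a^+}\,\mathbb E\big[\|z_{t-1}-x^*\|^2-\|z_t-x^*\|^2\big].$$

Average over $t=1,\dots,M$. Since $y^+$ is the average of the points $\bar x_t$, convexity proves the claim.

**Type II.** Decompose the estimate as

$$\tilde\nabla(x)=\big[\nabla f_i(x)-\nabla f_i(x^*)\big]-\big[\nabla f_i(y)-\nabla f_i(x^*)-\nabla f(y)\big].$$

The second bracket is a centered version of $\nabla f_i(y)-\nabla f_i(x^*)$. Hence (12) gives $\mathbb E\|\tilde\nabla(x)\|^2\le4L(\Delta(x)+\Delta(y))$.

Let $R_t=\mathbb E\|x_t-x^*\|^2$ and $\eta_t=2/(\mu\nu_t)\le1/(4L)$. Expanding the update and using strong convexity yields

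$$R_{t+1}\le(1-\mu\eta_t)R_t-\eta_t\,\mathbb E\,\Delta(x_t)+4L\eta_t^2\Delta(y).$$

Multiplying by $\frac\mu2\nu_t(\nu_t-1)$ gives

$$(\nu_t-1)\,\mathbb E\,\Delta(x_t)\le\frac\mu2\big[(\nu_t-1)(\nu_t-2)R_t-\nu_t(\nu_t-1)R_{t+1}\big]+8\kappa\Delta(y).$$

The bracket telescopes. Since $\frac\mu2R_0\le\Delta(y)$,

$$\sum_{t=0}^{M-1}(\nu_t-1)\,\mathbb E\,\Delta(x_t)\le8\kappa(8\kappa+M)\,\Delta(y).$$

The weights sum to at least $M(8\kappa+M)/2$. Convexity now gives $\mathbb E\,\Delta(y^+)\le(16\kappa/M)\,\Delta(y)$. ∎
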